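# Necessary and Sufficient Conditions and the Exact Growth Threshold for Consistency of High-dimensional Bayesian Multiple Testing Under Dependence and Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian multiple testing when the number $m_n$ of hypotheses diverges with the sample size $n$, the data are dependent, and the model may be wrong. Chandra and Bhattacharya (2020) stated that their non-marginal procedure is strongly consistent under Shalizi's sieve conditions and a positive Kullback–Leibler gap. We replace these assumptions by one condition, which is necessary and sufficient for consistency under all priors with enough mass near the best fit. Even for exponentially many hypotheses, it remains necessary when only the marginal, additive-loss decisions are required to be correct.

We then evaluate the condition exactly for covariate selection in an autoregression with correlated Gaussian covariates. The true process may be any stationary ergodic process satisfying moment conditions and having finite divergence rate. We obtain the critical exponential growth rate of $m_n$, the exact worst-case error exponent and, for subexponential $m_n$, the exact exponents of the false discovery and false non-discovery rates. At and above the critical rate, one fixed prior makes the procedure fail for every choice of groups, although Shalizi's conditions hold.

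## 1 Introduction

Simultaneous decisions on very many hypotheses are now routine in genomics, imaging and time series analysis. In these fields the observations are rarely independent and the working model is rarely correct. One would like to know how many hypotheses a Bayesian procedure can then decide, from $n$ observations, without a single error.

Chandra and Bhattacharya (2019) proposed a non-marginal procedure, in which decisions on related hypotheses are made jointly. Chandra and Bhattacharya (2016) studied it for a fixed number of hypotheses, and Chandra and Bhattacharya (2020), henceforth CB, let that number $m_n$ diverge. Their main result (Theorem 4 of CB) asserts strong consistency under the seven conditions of Shalizi (2009) and a positive Kullback–Leibler (KL) gap $J$ between right and wrong decisions. They bound the posterior error rates by $e^{-n(J-\epsilon)}$ and regard exact exponents as unavailable. Their autoregressive illustration uses a special prior, a correctly specified model and $\log m_n=O(n^{1/16})$.

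Sharper results are known for particular models and priors. Abraham, Castillo and Roquain (2024) found the multiple testing boundary for sparse sequences, and Ghosh and Chakrabarti (2026) studied Bayes optimality under one-factor dependence. Narisetty and He (2014) and Castillo, Schmidt-Hieber and van der Vaart (2015) proved selection consistency for sparsity priors. Chakraborty, Khare and Michailidis (2024) allowed serial correlation.

On the general side, Schwartz (1965) derived posterior consistency from tests, and Kleijn and van der Vaart (2006) extended the method to misspecified models. Barron (1988) characterized exponential posterior convergence for a given prior and independent data. Kleijn (2021) gave equivalences between testing and posterior convergence that hold at prior-almost every parameter. These characterizations concern posterior mass and do not determine how fast $m_n$ may grow.

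This article improves the main theorem of CB in three ways.

1. We give a necessary and sufficient condition for consistency in their general setup. It requires neither a sieve nor $J>0$ (Theorem 4).
2. In the autoregressive problem we find the exact error exponent and the exact growth threshold, without sparsity, mixing rates or correct specification (Theorems 9 and 10).
3. We show that a growth condition cannot be avoided: the assumptions of CB, as stated, do not imply consistency (Corollary 13).

The constant in our threshold is a Gaussian channel capacity. It also governs the detection threshold of Reeves, Xu and Zadik (2019) for independent Gaussian regression with a uniform sparse prior, which is the closest precedent for Theorem 10. That a mixture of wrong models can imitate the truth is the idea behind the counterexample in Barron, Schervish and Wasserman (1999). Our covering argument is the random coding argument of rate–distortion theory, whose insensitivity to the source law was studied by Lapidoth (1997). Errors in Shalizi's proofs, with a counterexample to his theorem on rates, have been reported by Mildner (2026, Appendix B).

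## 2 An overview of the Bayesian non-marginal procedure

Let $\mathbf X_n=(X_1,\dots,X_n)$ be the data and $\Pi_n$ the posterior on a parameter space $\Theta$. The hypotheses are $H_{0i}:r_i(\theta)=0$ versus $H_{1i}:r_i(\theta)=1$, for measurable maps $r_i:\Theta\to\{0,1\}$. At sample size $n$ the first $m_n$ are tested, where $m_n\to\infty$.

A decision is a vector $\mathbf d\in\{0,1\}^{m_n}$, with $d_i=1$ meaning rejection. Each hypothesis has a group $G_i\subseteq\{1,\dots,m_n\}$, which contains $i$ and may depend on $n$. Put
$$v_{in}=\Pi_n(r_i=1),\qquad w_{in}(\mathbf d)=\Pi_n\big(r_i=1,\ r_j=d_j\text{ for all }j\in G_i\setminus\{i\}\big).$$

**Definition 1.** The non-marginal decision $\hat{\mathbf d}_n$ is a maximizer of
$$\Phi_n(\mathbf d)=\sum_{i\le m_n}d_i\{w_{in}(\mathbf d)-\beta_n\}.$$
The *additive-loss rule* is the case $G_i=\{i\}$.

As in CB, we assume throughout:

**(A1)** $0<\liminf\beta_n\le\limsup\beta_n<1$.

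### 2.1 Posterior error measures

The posterior false discovery and false non-discovery rates are
$$FDR_{\mathbf X_n}=\frac{\sum_i\hat d_i(1-v_{in})}{1\vee\sum_i\hat d_i},\qquad FNR_{\mathbf X_n}=\frac{\sum_i(1-\hat d_i)v_{in}}{1\vee\sum_i(1-\hat d_i)}.$$
Replacing $v_{in}$ by $w_{in}(\hat{\mathbf d}_n)$ gives the modified rates $mFDR_{\mathbf X_n}$ and $mFNR_{\mathbf X_n}$.

Section 3 fixes the general setup. Sections 4 and 5 treat consistency and error rates, Section 6 treats the autoregression, and Section 7 concludes. All proofs are in the supplement.

## 3 Preliminaries for the general dependent setup

Let $P$ be the true law, $E$ its expectation and $\mathcal F_n=\sigma(\mathbf X_n)$. Let $p(\mathbf X_n)$ and $f_\theta(\mathbf X_n)$ be the true and the model densities, the latter jointly measurable. The ratio $R_n(\theta)=f_\theta(\mathbf X_n)/p(\mathbf X_n)$ satisfies $ER_n(\theta)\le1$.

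### 3.1 The conditions of Shalizi

For a prior $\pi$, CB assume the following. Here $h(A)$ is the $\pi$-essential infimum of $h$ on $A$.

- **(S1)–(S4)** $R_n$ is jointly measurable. For each $\theta$, the variable $-n^{-1}\log R_n(\theta)$ converges almost surely, and its expectation converges, to a measurable $h(\theta)$. Also $\pi(h=\infty)<1$.
- **(S5)** There are sets $\mathcal G_n\to\Theta$ with $h(\mathcal G_n)\to h(\Theta)$ and $\pi(\mathcal G_n^c)\le\alpha e^{-\varsigma n}$, where $\varsigma>2h(\Theta)$. The convergence to $h$ is uniform on each $\mathcal G_k\cap\{h<\infty\}$.
- **(S6)** For each $\delta>0$, almost surely for all large $n$ and all $t\ge n$, the quantity $t^{-1}\log\int_{\mathcal G_n}R_t\,d\pi$ exceeds its upper limit in $t$ by at most $\delta$.
- **(S7)** $h(\mathcal G_n\cap A)\to h(A)$ whenever $\pi(A)>0$.

Write $J(\theta)=h(\theta)-h(\Theta)$ and $J(A)=h(A)-h(\Theta)$.

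### 3.2 A weaker framework

Fix a positive sequence $s_n$ with $s_n/\log n\to\infty$, and positive $\mathcal F_n$-measurable normalizers $g_n$. Put
$$L_n(\theta)=f_\theta(\mathbf X_n)/g_n,\qquad \mu L_n=\int L_n\,d\mu.$$
The posterior does not depend on $g_n$. Call a sequence of priors $(\pi_n)$ *admissible* if
$$\liminf s_n^{-1}\log\pi_nL_n\ge0\quad\text{almost surely}.$$
We assume only that this benchmark is attained:

**(N)** Some sequence of priors satisfies $s_n^{-1}\log\pi_n^0L_n\to0$ almost surely.

With $g_n=e^{-nh(\Theta)}p(\mathbf X_n)$, conditions (S1)–(S4) give the following equipartition property.

**(E)** $s_n=n$, and $n^{-1}\log L_n(\theta)\to-J(\theta)$ almost surely for each $\theta$, where $J$ is measurable with $\pi$-essential infimum $0$.

**Lemma 2.** *Under (E), condition (N) holds, and*
$$\liminf n^{-1}\log\int_AL_n\,d\pi\ge-J(A)\quad\text{almost surely}$$
*whenever $\pi(A)>0$. In particular, the constant sequence $\pi$ is admissible.*

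Thus every prior covered by CB is admissible.

## 4 Consistency when the number of hypotheses diverges

### 4.1 Consistency under misspecification

Fix a target configuration $\mathbf d^t=(d_1^t,d_2^t,\dots)$. In CB it is the configuration that minimizes the KL divergence rate. For a set $\mathcal I$ of indices, let
$$W_i=\{\theta:r_i(\theta)\ne d_i^t\},\qquad A_n(\mathcal I)=\bigcup_{i\in\mathcal I,\ i\le m_n}W_i.$$
We omit $\mathcal I$ when it contains all indices. The gap of CB is $J=J(\Theta^{tc})$, where $\Theta^{tc}=\bigcup_iW_i$.

**Definition 3.** The procedure is *consistent* if, almost surely, $\hat{\mathbf d}_n=(d_1^t,\dots,d_{m_n}^t)$ for all large $n$.

For $0\le\eta<1$, let $\mathcal J_\eta(\mathcal I)$ be the supremum of the real $b$ for which there are events $B_n\in\mathcal F_n$ with
$$P(B_n\text{ eventually})\ge1-\eta,\qquad \sup_{\theta\in A_n(\mathcal I)}E[L_n(\theta)1_{B_n}]\le e^{-bs_n}\ \text{ for large }n.\tag{4.1}$$
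Write $\mathcal J=\mathcal J_0$. Our condition is:

**(T)** $\mathcal J_\eta>0$ for every $\eta\in(0,1)$.

It holds in particular if $\mathcal J>0$. Unlike $J$, the exponent $\mathcal J$ depends on the growth of $m_n$.

### 4.2 Main result on consistency

**Theorem 4.** *Assume (A1) and (N), and consider the following statements.*

1. *Condition (T) holds.*
2. *The non-marginal procedure is consistent for every admissible sequence of priors and every choice of groups.*
3. *The additive-loss rule is consistent for every admissible sequence of priors.*
4. *For one prescribed choice of groups, the non-marginal procedure is consistent for every admissible sequence of priors.*

*Then (1) implies (2), and hence (3) and (4). Conversely:*

- *(2) implies (1) if $\mathbf d^t\ne\mathbf 0$, whatever the growth of $m_n$;*
- *(3) implies (1) if $\log m_n=O(s_n)$;*
- *(4) implies (1) if $m_n=O(s_n)$.*

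*For consistency under one given admissible sequence $(\pi_n)$, it suffices that (T) hold with the supremum in (4.1) replaced by the $\pi_n$-integral over $A_n$.*

**Remark 5.** Sufficiency is Schwartz's testing argument, and the new content lies in the converses. The second converse is more than a statement about posterior concentration. A posterior can put nearly all its mass on wrong configurations and yet spread it so thinly that every marginal decision is correct. We show that some other admissible sequence then forces wrong decisions. These priors depend on $n$; Theorem 10 achieves the same with one fixed prior.

**Remark 6.** The argument behind the theorem of CB needs the almost sure bound
$$\limsup n^{-1}\log\int_{\mathcal G_n\cap\Theta^{tc}}R_n\,d\pi\le-h(\Theta^{tc}),$$
which (S6) does not supply. Once this bound is added, their theorem follows from the last assertion of Theorem 4. Indeed, let $B_n$ be the event that the integral is at most $e^{-n(h(\Theta)+J/2)}$. Then
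$$\int_{A_n}E[L_n1_{B_n}]\,d\pi\le e^{-nJ/2}+\alpha e^{-n(\varsigma-h(\Theta))}.$$

**Remark 7.** Theorem 4 also applies when $J=0$. Let the $X_t$ be independent Gaussian sequences with identity covariance and mean $\theta^*\in\ell^2$, where $|\theta_i^*|=1/i$. Test $H_{0i}:\theta_i\le0$. Then $J=0$ for every prior with full support in $\ell^2$.

Take $g_n=p$ and $s_n=n/m_n^2$, assuming $s_n/\log n\to\infty$, and let
$$B_n=\Big\{\max_{i\le m_n}|\bar X_i-\theta_i^*|\le 1/(2m_n)\Big\}.$$
Then $P(B_n^c)\le2m_ne^{-s_n/8}$, while $B_n$ has probability at most $e^{-s_n/8}$ under every $\theta\in A_n$. Hence $\mathcal J\ge1/8$.

## 5 High-dimensional asymptotics of versions of FDR and FNR

Let $\mathcal I_k=\{i:d_i^t=k\}$ for $k=0,1$.

**Theorem 8.** *Assume (A1) and (T), and let the priors be admissible.*

*(a) Almost surely,*
$$\limsup s_n^{-1}\log mFDR_{\mathbf X_n}\le-\mathcal J,\qquad \limsup s_n^{-1}\log FDR_{\mathbf X_n}\le-\mathcal J(\mathcal I_1),$$
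$$\limsup s_n^{-1}\log mFNR_{\mathbf X_n}\le\limsup s_n^{-1}\log FNR_{\mathbf X_n}\le-\mathcal J(\mathcal I_0).$$

*(b) Suppose also that the prior $\pi$ is fixed, (E) holds, $\log m_n=o(n)$, and $\limsup n^{-1}\log\pi L_n\le0$ almost surely. Put $J_k=\inf_{i\in\mathcal I_k}J(W_i)$. If $\mathcal I_1\neq\emptyset$ and $\mathcal J(\mathcal I_1)\ge J_1$, then*
$$n^{-1}\log FDR_{\mathbf X_n}\to-J_1\quad\text{almost surely}.$$
*The same holds for $FNR_{\mathbf X_n}$, with $\mathcal I_0$ and $J_0$.*

## 6 The exact threshold for time-varying covariate selection in an autoregressive model

The working model is
$$x_t=\rho x_{t-1}+\sum_{j\ge1}\psi_jz_{jt}+\sigma\epsilon_t,\qquad \epsilon_t\overset{iid}{\sim}N(0,1),\qquad x_0=0.$$
Here $X_t=(x_t,\mathbf z_t)$ and $\theta=(\rho,\psi,\sigma)\in\Theta=\mathbb R\times\ell^2\times(0,\infty)$. The covariates have the same law under the model as under $P$.

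### 6.1 The ultra high-dimensional setup and its assumptions

- **(B1)** The $\mathbf z_t$ are independent centred Gaussian sequences. Their common covariance $\Sigma$ is a bounded operator on $\ell^2$ with bounded inverse.
- **(B2)** Under $P$, the process $(x_t,\mathbf z_t)_{t\ge1}$ is stationary and ergodic, $Ex_1^2<\infty$, and $E[x_1z_{j2}]=0$ for all $j$.
- **(B3)** $\sup_nn^{-1}KL(P_n\|M_n)<\infty$. Here $P_n$ is the law of $\mathbf X_n$, and under $M_n$ the $x_t$ are independent standard normal variables, independent of the covariates.
- **(B4)** $m_n\le e^{Cn}$ for some constant $C$.

Let $(\rho^*,\psi^*)$ minimize $E(x_2-\rho x_1-\sum_j\psi_jz_{j2})^2$, and let $\sigma^{*2}$ be the minimum. It is positive by (B3). We take
$$\theta^*=(\rho^*,\psi^*,\sigma^*),\qquad s_n=n,\qquad g_n=(2\pi e\sigma^{*2})^{-n/2},$$
with $f_\theta$ the Gaussian likelihood given the covariates.

Write $\theta_1=\rho$ and $\theta_{j+1}=\psi_j$. We test $H_{0i}:\theta_i\in\mathcal N_i$, where $\mathcal N_i$ is a nonempty proper Borel subset of $\mathbb R$. The target is $d_i^t=r_i(\theta^*)$.

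Let $\omega_1^2=1/Ex_1^2$ and $\omega_{j+1}^2=(\Sigma^{-1})_{jj}$. The *margin* of hypothesis $i$ is
$$\Delta_i=\frac{\inf_{\theta\in W_i}|\theta_i-\theta_i^*|}{\omega_i\sigma^*}.$$
For $a\ge0$, with $\log0=-\infty$, define
$$N_n(a)=\#\{i\le m_n:\Delta_i\le a\},\qquad c(a)=\lim_{\delta\downarrow0}\limsup_{n\to\infty}n^{-1}\log N_n(a+\delta).$$

### 6.2 Discussion of the assumptions

Condition (B3) says that the KL divergence rate is finite, as (S3) and (S4) also require. The true regression may be nonlinear and may involve all the covariates. The errors may be non-Gaussian, heteroscedastic or long-range dependent, and $\psi^*$ need not be sparse.

Our covariates are random, whereas CB use deterministic covariates with conditions on their Gram matrices. In this respect neither illustration contains the other.

### 6.3 The exact exponent and the growth threshold

For $a\ge0$, $\kappa\in\mathbb R$ and $v>0$, let
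$$I(\kappa,v)=\tfrac12(\kappa^2+v-1-\log v),\qquad D(a,\kappa,v)=(1-a\kappa)^2+a^2v.$$
Define
$$\mathcal E=\inf\Big\{I(\kappa,v)+\tfrac12\log D(a,\kappa,v):\ I(\kappa,v)\le c(a)\Big\}.\tag{6.1}$$
Define $\mathcal E(\mathcal I)$ in the same way, counting only indices from $\mathcal I$ in $N_n$.

**Theorem 9.** *Under (B1)–(B4), $\mathcal J_\eta(\mathcal I)=\mathcal E(\mathcal I)$ for every nonempty $\mathcal I$ and every $\eta\in[0,1)$. Moreover, $\mathcal E>0$ if and only if*
$$c(a)<-\tfrac12\log(1-a^2)\qquad\text{for every }a\in[0,1).\tag{6.2}$$

**Theorem 10.** *Assume (A1) and (B1)–(B4).*

*(a) Suppose that (6.2) holds, and that $n^{-1}\log\pi_n(U)\to0$ for every neighbourhood $U$ of $\theta^*$. Then the non-marginal procedure is consistent for every choice of groups, and Theorem 8(a) holds with $\mathcal E$ in place of $\mathcal J$.*

*(b) If (6.2) fails, there is a fixed discrete prior with full support under which, almost surely, for infinitely many $n$, the decision $\hat{\mathbf d}_n$ is wrong for every choice of groups.*

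Part (a) covers every fixed prior whose support contains $\theta^*$. It also covers the priors obtained from such a prior by setting the untested coefficients to zero, since these converge weakly to it.

At $a=0$, condition (6.2) says that $\inf_i\Delta_i>0$. A true point null therefore admits no guarantee valid for all priors. Point nulls need special priors, such as those cited in Section 1.

For the hypotheses considered by CB, the threshold is a single number.

**Corollary 11.** *Assume (A1), (B1)–(B4) and $\Sigma=\mathrm{Id}$. Test $|\rho|<1$ and $|\psi_j|\le b$, where $0<b<\sigma^*$ and no $|\psi_j^*|$ equals $b$. For any choice of groups, the procedure is consistent under every prior whose support contains $\theta^*$ if and only if*
$$\limsup_{n\to\infty}\frac{\log m_n}{n}<\frac12\log\frac{\sigma^{*2}}{\sigma^{*2}-b^2}.$$

We also obtain exact limits for the error rates, in place of upper bounds.

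**Corollary 12.** *Assume (A1), (B1)–(B4) and (6.2).*

*(a) Let $\log m_n=o(n)$, let each $\mathcal N_i$ be an interval with nonempty interior, and let $\pi$ be any prior with full support. If $\mathcal I_1$ and $\mathcal I_0$ are nonempty, then almost surely*
$$\frac{\log FDR_{\mathbf X_n}}n\to-\frac12\log\Big(1+\inf_{i\in\mathcal I_1}\Delta_i^2\Big),\qquad \frac{\log FNR_{\mathbf X_n}}n\to-\frac12\log\Big(1+\inf_{i\in\mathcal I_0}\Delta_i^2\Big).$$

*(b) Let $\mathbf d^t\ne\mathbf0$ and $G_i=\{1,\dots,m_n\}$ for all $i$. Then some fixed prior whose support contains $\theta^*$ satisfies $\limsup n^{-1}\log mFDR_{\mathbf X_n}=-\mathcal E$ almost surely.*

### 6.4 Remark on Shalizi's conditions

**Corollary 13.** *Assume (A1) and (B1)–(B4). Suppose that $\inf_i\Delta_i>0$ and that (6.2) fails. Take the prior of Theorem 10(b) and restrict the parameter space to its atoms. Then (S1)–(S7) hold and $J>0$, but almost surely the procedure errs infinitely often.*

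This applies in Corollary 11 whenever $m_n$ grows at or above the critical rate. The explanation is that (S6) controls the integrated likelihood of the whole sieve, but not that of its wrong part.

## 7 Summary and conclusion

Condition (T) characterizes consistency of the non-marginal procedure over all admissible priors, under arbitrary dependence and misspecification. For up to exponentially many hypotheses, it also characterizes consistency of the additive-loss rule. In the autoregressive problem it reduces to the counting condition (6.2), and the worst-case error exponent is (6.1). Both depend on the true process only through its second moments. We have not computed the exponent for non-Gaussian or serially dependent covariates.

# Supplementary Material

## S-1 Auxiliary lemmas and proof of Lemma 2

**Lemma S-1.** *If $\Pi_n(r_i=d_i^\circ\text{ for all }i\le m_n)>\max(\beta_n,1-\beta_n)$, then $\hat{\mathbf d}_n=\mathbf d^\circ$, whatever the groups.*

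**Proof.** Let $\mathbf d\ne\mathbf d^\circ$. If the two agree on $G_i$, the $i$-th terms of $\Phi_n(\mathbf d)$ and $\Phi_n(\mathbf d^\circ)$ are equal.

Suppose they disagree on $G_i$. The $i$-th term of $\Phi_n(\mathbf d^\circ)$ is nonnegative, and positive if $d_i^\circ=1$. The $i$-th term of $\Phi_n(\mathbf d)$ is zero if $d_i=0$. It is negative if $d_i=1$, because the event defining $w_{in}(\mathbf d)$ then excludes $\mathbf d^\circ$.

At an index with $d_i\ne d_i^\circ$, one of the two terms is nonzero. Hence $\Phi_n(\mathbf d^\circ)>\Phi_n(\mathbf d)$. ∎

The next lemma concentrates a diffuse posterior on one cell by reweighting the prior without looking at the data. It uses the Poisson representation of heavy-tailed sums (LePage, Woodroofe and Zinn, 1981).

**Lemma S-2.** *For each $\delta\in(0,1]$ there is $q(\delta)\in(0,1]$ with the following property. Let $\mu$ be a probability measure carried by $N$ disjoint measurable cells. There is a random probability measure $\tilde\mu$, equal on each cell to a positive multiple of $\mu$, such that for every fixed $L\ge0$ with $0<\mu L<\infty$, with probability at least $q(\delta)$ some cell $H$ satisfies*
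$$\int_HL\,d\tilde\mu\ \ge\ \max\Big\{\delta^{-1}\int_{H^c}L\,d\tilde\mu,\ \ q(\delta)N^{-\delta}\mu L\Big\}.\tag{S.1}$$

**Proof.** Let $\tau_1,\dots,\tau_N$ be independent standard exponential variables, and put $Z_j=\tau_j^{-1-\delta}$. Multiply $\mu$ by $Z_j$ on the $j$-th cell $H_j$, and normalize to obtain $\tilde\mu$.

Put $\alpha=1/(1+\delta)$. For a nonzero vector $y\ge0$, let $\|y\|_\alpha=(\sum_jy_j^\alpha)^{1/\alpha}$. For $y_j>0$,
$$y_jZ_j=\|y\|_\alpha T_j^{-1-\delta},\qquad T_j=\tau_j\|y\|_\alpha^\alpha/y_j^\alpha.$$
The $T_j$ are independent exponential variables whose rates sum to one. Realize them as the first points of independent Poisson processes. The superposition is a unit-rate process $\Gamma_1<\Gamma_2<\cdots$.

The largest $y_jZ_j$ therefore equals $\|y\|_\alpha\Gamma_1^{-1-\delta}$. The others sum to at most $\|y\|_\alpha S$, where
$$S=\sum_{j\ge2}(\Gamma_j-\Gamma_1)^{-1-\delta}$$
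is finite and independent of $\Gamma_1$. Thus
$$q_0=\Pr\{\Gamma_1^{-1-\delta}\ge\max(1,S/\delta)\}>0.$$
Choose $K\ge1$ with $\Pr\{\Gamma_1^{-1-\delta}+S>K\}\le q_0/2$. Both constants depend only on $\delta$.

First take $y_j=\int_{H_j}L\,d\mu$, so that $\|y\|_\alpha\ge\mu L$. With probability at least $q_0$, one term $y_jZ_j$ is at least $\mu L$ and at least $\delta^{-1}$ times the sum of the others.

Next take $y_j=\mu(H_j)$, so that $\|y\|_\alpha\le N^\delta$. With probability at least $1-q_0/2$, the normalizing constant is at most $KN^\delta$. The lemma follows with $q(\delta)=\min(q_0/2,1/K)$. ∎

**Proof of Lemma 2.** The lower bound is the argument of Shalizi (2009, Lemma 3). By Fubini's theorem, almost surely the convergence in (E) holds for $\pi$-almost every $\theta$. If $b>J(A)$, then $A\cap\{J(\theta)<b\}$ has positive prior mass, and $e^{nb}L_n\to\infty$ almost everywhere on it. Fatou's lemma gives the bound.

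For (N), choose $\theta^{(k)}$ with $|J(\theta^{(k)})|<1/k$, and then $n_1<n_2<\cdots$ with
$$P\Big(\sup_{n\ge n_k}|n^{-1}\log L_n(\theta^{(k)})|>2/k\Big)\le2^{-k}.$$
Let $\pi_n^0$ be the point mass at $\theta^{(k)}$ for $n_k\le n<n_{k+1}$, and apply the Borel–Cantelli lemma. ∎

## S-2 Proof of Theorem 4

### S-2.1 Sufficiency

Suppose that (4.1) holds, or its integrated version. For $\epsilon>0$ and large $n$, Markov's inequality gives
$$P\Big(B_n,\ \int_{A_n(\mathcal I)}L_n\,d\pi_n>e^{-(b-\epsilon)s_n}\Big)\le e^{-\epsilon s_n}.$$
The right side is summable. Hence, with probability at least $1-\eta$,
$$\limsup s_n^{-1}\log\int_{A_n(\mathcal I)}L_n\,d\pi_n\le-b.\tag{S.2}$$
Under (T), some $b>0$ is available for each $\eta>0$. Admissibility then gives $\Pi_n(A_n)\to0$ almost surely. Lemma S-1 and (A1) give consistency.

### S-2.2 Necessity

Suppose that $\mathcal J_\eta\le0$ for some $\eta\in(0,1)$. We use the following result of Brannath and Schachermayer (1999, Lemma 2.3), which goes back to Yan (1980).

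> If a convex set $\mathcal K$ of finite nonnegative random variables is bounded in probability, there is a bounded, almost surely positive $\varphi$ with $\sup_{Y\in\mathcal K}E[\varphi Y]<\infty$.

**Step 1: wrong parameters attain the benchmark.** Consider all sequences $\mu=(\mu_n)$ of sub-probability measures with $\mu_n$ carried by $A_n$. Put
$$U(\mu)=\limsup s_n^{-1}\log\mu_nL_n.$$
The essential supremum of these variables is the supremum of a countable subfamily. Since $U(\sum_j2^{-j}\mu^{(j)})\ge\sup_jU(\mu^{(j)})$, it is attained by some $\mu^*$. We claim that $P(U(\mu^*)\ge0)>0$.

If not, there is $b>0$ such that $\Omega_1=\{U(\mu^*)<-4b\}$ has probability at least $1-\eta$. Each $\mu_nL_n$ is almost surely finite, because $E\mu_nR_n\le1$. Hence
$$Y(\mu)=1_{\Omega_1}\sum_ne^{3bs_n}\mu_nL_n$$
is almost surely finite for every $\mu$.

These variables form a convex set, which is bounded in probability. Otherwise there would be $\epsilon>0$ and $\mu^{(j)}$ with $P(Y(\mu^{(j)})>4^j)\ge\epsilon$ for all $j$. Then $Y(\sum_j2^{-j}\mu^{(j)})$ would be infinite with probability at least $\epsilon$.

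Take $\varphi$ from the quoted result. Using a point mass at one time and zero measures at all other times, we find $K<\infty$ with
$$E[\varphi1_{\Omega_1}L_n(\theta)]\le Ke^{-3bs_n}\qquad\text{for all }n\text{ and }\theta\in A_n.$$
Let $B_n=\{E[\varphi1_{\Omega_1}\mid\mathcal F_n]\ge e^{-bs_n}\}$. Then $E[L_n(\theta)1_{B_n}]\le Ke^{-2bs_n}$ on $A_n$.

The conditional expectations converge almost surely to $1_{\Omega_1}E[\varphi\mid\mathcal F_\infty]$, which is positive on $\Omega_1$. So $B_n$ holds eventually on $\Omega_1$, and $\mathcal J_\eta\ge b$. This contradiction proves the claim.

Put $\Omega_0=\{U(\mu^*)\ge0\}$. Normalize each nonzero $\mu_n^*$ to a probability measure, which can only increase $\mu_n^*L_n$.

**Step 2: choice of times.** Choose $n_1<n_2<\cdots$ inductively so that:

- $s_n\ge k^2$ and $q(1/k)\ge e^{-s_n/k}$ for all $n\ge n_k$;
- with probability at least $1-2^{-k}$, we have $\pi_n^0L_n\le e^{s_n/k}$ for all $n\ge n_k$;
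- on $\Omega_0$, outside a set of probability $2^{-k}$, at least $1/q(1/k)$ integers $n\in[n_k,n_{k+1})$ satisfy $\mu_n^*L_n\ge e^{-s_n/k}$.

Let $\delta_n=1/k$ on $[n_k,n_{k+1})$, and call $n$ *good* if $\mu_n^*L_n\ge e^{-\delta_ns_n}$. By the Borel–Cantelli lemma, almost surely on $\Omega_0$,
$$\sum_{n\text{ good}}q(\delta_n)=\infty,\qquad \pi_n^0L_n\le e^{\delta_ns_n}\ \text{ eventually}.$$

**Step 3: concentration on one cell.** Partition $A_n$ as follows.

- For statement (2), use a single cell.
- For statement (3), partition by the first index $i$ with $\theta\in W_i$.
- For statement (4), partition by the configuration $(r_i(\theta))_{i\le m_n}$.

In each case there are at most $e^{Cs_n}$ cells, for some constant $C$. Apply Lemma S-2 to $\mu_n^*$ with $\delta=\delta_n$, independently over $n$ and of the data. Put $\tilde\mu_n=0$ if $\mu_n^*=0$. For $n\ge n_1$, let
$$\pi_n\propto\tilde\mu_n+e^{-(C+4)\delta_ns_n}\pi_n^0.$$
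This sequence is admissible for every value of the random weights.

Condition on data in $\Omega_0$. By the second Borel–Cantelli lemma, (S.1) holds with $L=L_n$ at infinitely many good times. At all large such times, before normalization:

- the selected cell contributes at least $e^{-(C+2)\delta_ns_n}$ to the integrated likelihood;
- the other cells of $\tilde\mu_n$ contribute at most $\delta_n$ times as much;
- the term involving $\pi_n^0$ contributes at most $e^{-\delta_ns_n}\le\delta_n$ times as much.

The selected cell thus has posterior probability at least $1/(1+2\delta_n)$. By Fubini's theorem we may fix the weights so that this happens infinitely often, almost surely on $\Omega_0$.

At all large such times the decision is wrong. For (2), take $G_i=\{1,\dots,m_n\}$. Then
$$\Phi_n(\mathbf d^t)=\{1-\Pi_n(A_n)-\beta_n\}\sum_{i\le m_n}d_i^t<0=\Phi_n(\mathbf0).$$
For (3), some $\Pi_n(W_i)$ exceeds $\max(\beta_n,1-\beta_n)$, so the $i$-th decision is wrong. For (4), Lemma S-1 selects a wrong configuration. Since $P(\Omega_0)>0$, consistency fails in each case. ∎

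## S-3 Proof of Theorem 8

By Theorem 4, eventually $\hat{\mathbf d}_n$ is the target. Then $FDR_{\mathbf X_n}$ is the average of $\Pi_n(W_i)$ over the tested $i\in\mathcal I_1$, and $FNR_{\mathbf X_n}$ is the corresponding average over $\mathcal I_0$. Empty averages are zero. Also
$$mFDR_{\mathbf X_n}\le\Pi_n(A_n),\qquad mFNR_{\mathbf X_n}\le FNR_{\mathbf X_n}.$$
Part (a) follows from admissibility and (S.2) with $\eta=0$.

For (b), fix $i\in\mathcal I_1$ with $\pi(W_i)>0$. Eventually $FDR_{\mathbf X_n}\ge\Pi_n(W_i)/m_n$. Lemma 2 and the bound on $\pi L_n$ give
$$\liminf n^{-1}\log FDR_{\mathbf X_n}\ge-J(W_i).$$
Take the supremum over $i$ and combine with (a). The proof for $FNR_{\mathbf X_n}$ is identical. ∎

## S-4 Proof of Theorem 9

### S-4.1 Notation

Rescale $x_t$, $\psi$, $\sigma$, $M_n$ and the null sets for $\psi$ so that $\sigma^*=1$. The margins do not change.

For $j\ge1$ let $\xi_{jt}=\sum_l(\Sigma^{-1/2})_{jl}z_{lt}$. These are independent standard normal variables, and they generate the same $\sigma$-fields as the covariates, up to null sets. Put
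$$\xi_{0t}=\omega_1x_{t-1},\qquad \gamma=(\gamma_0,\gamma_1,\dots)=(\rho/\omega_1,\Sigma^{1/2}\psi).$$
Let $\mathbf x,\boldsymbol\xi_j\in\mathbb R^n$ collect the first $n$ time points, and let $\Xi\gamma=\sum_{j\ge0}\gamma_j\boldsymbol\xi_j$. The series converges almost surely for each $\gamma$, and we set it to zero where it diverges. Then
$$L_n(\theta)=\sigma^{-n}\exp\Big\{\frac n2-\frac{\|\mathbf x-\Xi\gamma\|^2}{2\sigma^2}\Big\}.$$

By (B2), the variables $(\xi_{jt})_{j\ge0}$ are orthonormal for each $t\ge2$. The ergodic theorem gives $n^{-1}\log L_n(\theta)\to-J(\theta)$ almost surely, where
$$J(\theta)=\log\sigma+\frac{1+\|\gamma-\gamma^*\|^2}{2\sigma^2}-\frac12.$$
This function is continuous and nonnegative, and it vanishes only at $\theta^*$.

We have $\theta_i=\omega_i\langle\gamma,u_i\rangle$ for the unit vectors
$$u_1=(1,0,0,\dots),\qquad u_{j+1}=(0,\Sigma^{-1/2}e_j/\omega_{j+1}),$$
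where $(e_j)$ is the standard basis. Therefore
$$\inf_{\theta\in W_i}J(\theta)=\tfrac12\log(1+\Delta_i^2).\tag{S.3}$$
Since $\omega_{j+1}^2\ge1/\|\Sigma\|$, we also have
$$\sum_{i\ge2}\langle\gamma,u_i\rangle^2\le K\|\gamma\|^2,\qquad K=\|\Sigma\|\,\|\Sigma^{-1}\|.\tag{S.4}$$

Throughout this section, hypotheses are restricted to $\mathcal I$, which we drop from the notation.

### S-4.2 Analysis of the variational formula

Write $F=I+\frac12\log D$. The set $\{I\le C+2\}$ is compact in $\mathbb R\times(0,\infty)$, and on it $F\to\infty$ uniformly as $a\to\infty$. The function $c\le C$ is nondecreasing and right-continuous, so the constraint set in (6.1) is closed. It contains $(\Delta_i,0,1)$ for each $i$. Thus the infimum is finite and attained.

Minimizing over real $a$ gives $D\ge v/(\kappa^2+v)$, with equality only at $a=\kappa/(\kappa^2+v)$. Hence
$$F\ge\tfrac12\{\kappa^2+v-1-\log(\kappa^2+v)\}\ge0.$$
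So $F=0$ exactly when $\kappa=a\in[0,1)$ and $v=1-a^2$. At such a point $I=-\frac12\log(1-a^2)$. Therefore $\mathcal E>0$ is equivalent to (6.2).

### S-4.3 Decoupling of the remote covariates

The response may depend on all the covariates. The next lemma shows that all but finitely many can be treated as independent of it, at a small exponential cost.

Given $k$, let $\tilde P$ be the law under which $(\mathbf x,\boldsymbol\xi_1,\dots,\boldsymbol\xi_k)$ has its true distribution, while the $\boldsymbol\xi_j$ with $j>k$ are independent standard normal vectors, independent of that block.

**Lemma S-3.** *Given $\epsilon>0$, for all large $k$ there are events $T_n\in\mathcal F_n$, holding eventually almost surely, such that*
$$E[Y1_{T_n}]\le e^{n\epsilon}\tilde EY$$
*for all $\mathcal F_n$-measurable $Y\ge0$.*

**Proof.** We use the generalized Shannon–McMillan–Breiman theorem (Barron, 1985; Algoet and Cover, 1988). It applies to a stationary ergodic process on a standard Borel space with densities $\ell_n$ relative to an i.i.d. reference law. It states that $n^{-1}\log\ell_n$ converges almost surely to the KL divergence rate.

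Let $P_n^k$ and $M_n^k$ be the marginals of $P_n$ and $M_n$ on $(\mathbf x,\boldsymbol\xi_1,\dots,\boldsymbol\xi_k)$. Apply the theorem to $\ell_n=dP_n/dM_n$ and to $\ell_n^k=dP_n^k/dM_n^k$.

Since the reference law is a product, the divergences are superadditive in $n$. The two rates are therefore
$$\Lambda=\sup_nn^{-1}KL(P_n\|M_n),\qquad \Lambda_k=\sup_nn^{-1}KL(P_n^k\|M_n^k).$$
For fixed $n$, $KL(P_n^k\|M_n^k)$ increases to $KL(P_n\|M_n)$ as $k\to\infty$. Exchanging suprema gives $\Lambda_k\uparrow\Lambda<\infty$.

When $\Lambda-\Lambda_k<\epsilon$, take $T_n=\{\ell_n\le e^{n\epsilon}\ell_n^k\}$. The inequality follows because $\tilde P$ has density $\ell_n^k$ relative to $M_n$. ∎

### S-4.4 Proof that $\mathcal J\ge\mathcal E$

**The events $B_n$.** Fix $\epsilon\in(0,1/2)$. Split each vector as $\gamma=\gamma'+\gamma''$, where $\gamma'$ contains coordinates $0,\dots,k$. Choose $k$ so that Lemma S-3 applies and $\|(\gamma^*)''\|\le\epsilon$. For given $\gamma'$, put
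$$\mathbf e=\mathbf x-\Xi\gamma',\qquad \varrho=\|\mathbf e\|/\sqrt n,\qquad b=\|\gamma'-(\gamma^*)'\|,\qquad \varrho_0=\sqrt{1+b^2}.$$
Let $V$ be the span of $\mathbf x,\boldsymbol\xi_0,\dots,\boldsymbol\xi_k$. Let $C_n$ be the event that $\dim V=k+2$ and $|\varrho/\varrho_0-1|\le\epsilon$ for all $\gamma'$.

The normalized Gram matrix of these $k+2$ vectors converges almost surely to a positive definite matrix. So the ratio of $\varrho^2$ to its population value $\varrho_0^2+\|(\gamma^*)''\|^2$ tends to one uniformly in $\gamma'$. Hence $C_n$ holds eventually.

Let $\bar u_i=u_i''/\|u_i''\|$. If $u_i''=0$, let $\bar u_i$ be any unit vector supported beyond coordinate $k$. Under $\tilde P$, the vector $\mathbf y_i=\Xi\bar u_i$ is standard normal and independent of $V$. Define
$$\hat I_i=\frac12\Big\{\frac{\|\mathbf y_i\|^2}n-1-\log\frac{\operatorname{dist}(\mathbf y_i,V)^2}n\Big\}.$$

Choose $\lambda\in(0,1)$ with $(1-\lambda)(C+3\epsilon)\le\epsilon$. Put $d=k+2$ and $\nu=((1-\lambda)n-d)/2$. On $C_n$ and for large $n$, integration against the independent $\chi_d^2$ and $\chi_{n-d}^2$ components of $\|\mathbf y_i\|^2$ gives
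$$\tilde E[e^{\lambda n\hat I_i}\mid\mathbf x,\boldsymbol\xi_1,\dots,\boldsymbol\xi_k]
=\frac{(n/e)^{\lambda n/2}}{(1-\lambda)^{d/2}}\cdot\frac{\Gamma(\nu)\{2/(1-\lambda)\}^{\nu}}{\Gamma(\frac{n-d}2)\,2^{(n-d)/2}}=e^{o(n)}.\tag{S.5}$$
The last step is Stirling's formula.

Put $c_i=n^{-1}\log N_n(\Delta_i)+3\epsilon$, so that $(1-\lambda)c_i\le\epsilon$. Let
$$B_n=T_n\cap C_n\cap\bigcap_{i\le m_n}\{\hat I_i\le c_i\}.$$
By Lemma S-3, Markov's inequality and (S.5),
$$P(T_n,\ C_n,\ \hat I_i>c_i)\le e^{n\epsilon-\lambda nc_i+o(n)}\le\frac{e^{-n\epsilon+o(n)}}{N_n(\Delta_i)},$$
uniformly in $i$. Ordering the margins shows that $\sum_i1/N_n(\Delta_i)\le1+\log m_n$. By the Borel–Cantelli lemma, $B_n$ holds eventually almost surely.

**Integrating out the nuisance covariates.** Let $\theta\in W_i$ with $i\le m_n$. Write $\gamma''=a_0\bar u_i+\gamma^\perp$, where $\gamma^\perp\perp\bar u_i$. Lemma S-3 gives
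$$E[L_n(\theta)1_{B_n}]\le e^{n\epsilon}\tilde E\big[L_n(\theta);\ C_n,\ \hat I_i\le c_i\big].$$
Under $\tilde P$, the Gaussian vector $\Xi\gamma^\perp$ is independent of $(\mathbf x,\boldsymbol\xi_0,\dots,\boldsymbol\xi_k,\mathbf y_i)$. Integrating it out replaces $\sigma^2$ by $\sigma^2+\|\gamma^\perp\|^2$. Maximizing over this variance gives
$$E[L_n(\theta)1_{B_n}]\le e^{n\epsilon}\tilde E\Big[\big(\|\mathbf e-a_0\mathbf y_i\|^2/n\big)^{-n/2};\ C_n,\ \hat I_i\le c_i\Big].\tag{S.6}$$

**Bounding the residual.** Work on the event in (S.6), and put
$$\kappa_0=\frac{\langle\mathbf y_i,\mathbf e\rangle}{n\varrho},\qquad v_0=\frac{\|\mathbf y_i\|^2}n-\kappa_0^2,\qquad a_1=\frac{a_0\varrho_0}{\varrho},\qquad a=\sqrt{b^2+a_1^2}.$$
Since $\mathbf e\in V$, we have $v_0\ge\operatorname{dist}(\mathbf y_i,V)^2/n$, and so $I(\kappa_0,v_0)\le\hat I_i$. Also
$$\|\mathbf e-a_0\mathbf y_i\|^2/n=(\varrho/\varrho_0)^2\{(\varrho_0-a_1\kappa_0)^2+a_1^2v_0\}.$$
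The Cauchy–Schwarz inequality gives
$$\Delta_i\le|\langle\gamma-\gamma^*,u_i\rangle|\le b\|u_i'\|+|a_0|\,\|u_i''\|+\epsilon\le(1+\epsilon)a+\epsilon.\tag{S.7}$$

We claim that some $(\kappa,v)$ satisfies
$$I(\kappa,v)\le I(\kappa_0,v_0),\qquad D(a,\kappa,v)=(\varrho_0-a_1\kappa_0)^2+a_1^2v_0.\tag{S.8}$$
This is trivial if $a=0$. Otherwise let $Y_1,Y_2,Y_3$ be independent standard normal variables, and set
$$Z=\kappa_0\frac{Y_1+bY_2}{\varrho_0}+\sqrt{v_0}\,Y_3,\qquad Z'=\frac{a_1Z-bY_2}{a}.$$
Define $(\kappa,v)$ by $Z'\mid Y_1\sim N(\kappa Y_1,v)$.

The KL divergences of $(Y_1,Y_2,Z)$ and $(Y_1,Z')$ from the standard normal laws are $I(\kappa_0,v_0)$ and $I(\kappa,v)$. The linear map from the first vector to the second sends the standard normal law to the standard normal law. The data processing inequality gives the first part of (S.8). The second part follows by taking second moments in $Y_1-aZ'=Y_1+bY_2-a_1Z$.

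**Conclusion.** Let $\mathcal E_{n,\epsilon}$ be the infimum of $F(a,\kappa,v)$ subject to
$$I(\kappa,v)\le n^{-1}\log N_n((1+\epsilon)a+\epsilon)+3\epsilon.$$
By (S.7) and (S.8), the triple just constructed satisfies this constraint. Thus
$$\tfrac12\log D\ge\mathcal E_{n,\epsilon}-\hat I_i\ge\mathcal E_{n,\epsilon}-\lambda\hat I_i-\epsilon.$$
Substitute this in (S.6) and use (S.5). We obtain
$$\sup_{\theta\in A_n}E[L_n(\theta)1_{B_n}]\le(1-\epsilon)^{-n}\exp\{-n\mathcal E_{n,\epsilon}+2n\epsilon+o(n)\}.$$

It remains to show that $\liminf_{\epsilon\downarrow0}\liminf_n\mathcal E_{n,\epsilon}\ge\mathcal E$. If not, there are $\epsilon_l\to0$, $n_l\to\infty$ and feasible triples at which $F\le\mathcal E-\delta_0$, for some $\delta_0>0$. By Section S-4.2, a subsequence converges to some $(a,\kappa,v)$. For every $\delta>0$, the constraints give
$$I(\kappa,v)\le\limsup_nn^{-1}\log N_n(a+\delta).$$
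So $I(\kappa,v)\le c(a)$, contradicting the definition of $\mathcal E$. Hence $\mathcal J\ge\mathcal E$.

We record a by-product. For any $\theta\in\Theta$, integrating out all of $\Xi\gamma''$ gives $E[L_n(\theta)1_{T_n\cap C_n}]\le e^{n\epsilon}(1-\epsilon)^{-n}$. As in (S.2), every sequence of priors therefore satisfies
$$\limsup n^{-1}\log\pi_nL_n\le0\quad\text{almost surely}.\tag{S.9}$$

### S-4.5 Proof that $\mathcal J_\eta\le\mathcal E$

**Lemma S-4.** *For each $\epsilon>0$ there are an infinite set $\mathcal S$ of integers and probability measures $\mu_n$, $n\in\mathcal S$, each carried by at most $m_n$ points of $A_n$, such that almost surely*
$$\mu_nL_n\ge e^{-n(\mathcal E+\epsilon)}\qquad\text{for all large }n\in\mathcal S.$$

**Proof.** Take a minimizer $(a,\kappa,v)$ in (6.1). If $I(\kappa,v)=0$, then $\mathcal E=\frac12\log(1+a^2)$ and $\inf_i\Delta_i\le a$. By (S.3), a fixed point mass suffices.

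Suppose now that $I(\kappa,v)>0$. Move $(\kappa,v)$ slightly towards $(0,1)$, which strictly decreases the convex function $I$, and increase $a$ slightly. Keeping the same letters for the new triple, we have $F<\mathcal E+\epsilon/2$. Moreover, there are $a'<a$, $\zeta\in(0,1)$ and an infinite set $\mathcal S$ with
$$N_n(a')\ge e^{n(I+3\zeta)}\qquad(n\in\mathcal S).$$
We may take $\zeta$ as small as we wish.

*Orthogonal wrong directions.* Fix $\chi\in(a'/a,1)$. Among the indices $i\ge2$ counted by $N_n(a')$, select $i_1,i_2,\dots$ so that each $u_{i_l}$ is at distance at least $\chi$ from the span of its predecessors. By (S.4), a span of dimension $l$ excludes at most $Kl/(1-\chi^2)$ indices. For large $n\in\mathcal S$ we can therefore select $N=\lceil e^{n(I+2\zeta)}\rceil$ indices.

The Gram–Schmidt process gives orthonormal vectors $\tilde u_l$ with $\langle\tilde u_l,u_{i_l}\rangle\ge\chi$. Choose further orthonormal vectors $u_l^\dagger$, orthogonal to all the $\tilde u_l$ and with zeroth coordinate zero. Put
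$$\hat u_l=\cos\phi_l\,\tilde u_l+\sin\phi_l\,u_l^\dagger.$$
As $\phi_l$ varies, $a\langle\hat u_l,u_{i_l}\rangle$ covers $[-a\chi,a\chi]$. Since $\Delta_{i_l}<a\chi$, we can choose $\phi_l$ so that the parameter with
$$\gamma=\gamma^*+a\hat u_l,\qquad \sigma^2=D$$
lies in $W_{i_l}$. Let $\mu_n$ be uniform on these $N$ parameters. Under $P$, the vectors $\Xi\hat u_l$ are independent and standard normal.

*Covering.* Let $\mathbf y$ be standard normal in $\mathbb R^n$, and let $\mathbf e$ be fixed with $\|\mathbf e\|^2=n$. For large $n$,
$$\Pr\{\|\mathbf e-a\mathbf y\|^2\le n(D+\zeta)\}\ge e^{-n(I+\zeta)}.$$
To see this, rotate $\mathbf e$ to $(1,\dots,1)$ and change the law of $\mathbf y$ to $N(\kappa,v)^{\otimes n}$. Under the new law, $\|\mathbf e-a\mathbf y\|^2/n\to D$ and the normalized log likelihood ratio tends to $I$.

The sphere of radius $\sqrt n$ has a $\zeta\sqrt n$-net of at most $(3/\zeta)^n$ points. The probability that some net point is farther than $\sqrt{n(D+\zeta)}$ from every $a\Xi\hat u_l$ is at most
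$$(3/\zeta)^n\exp(-e^{n\zeta}),$$
which is summable. As the whole sphere is covered, the dependence between the response and the covariates plays no role.

Since $\|\mathbf x-\Xi\gamma^*\|^2/n\to1$, for all large $n\in\mathcal S$ some $l$ satisfies
$$\|\mathbf x-\Xi\gamma^*-a\Xi\hat u_l\|\le\sqrt n\,(\sqrt{D+\zeta}+2\zeta).$$
Consequently
$$n^{-1}\log\mu_nL_n\ge-I-2\zeta-\tfrac12\log D+\frac12-\frac{(\sqrt{D+\zeta}+2\zeta)^2}{2D}-o(1).$$
For small $\zeta$, the right side eventually exceeds $-\mathcal E-\epsilon$. ∎

Comparing Lemma S-4 with (S.2) gives $\mathcal J_\eta\le\mathcal E$ for every $\eta<1$. Since $\mathcal J_\eta\ge\mathcal J\ge\mathcal E$, Theorem 9 is proved. ∎

## S-5 Proof of Theorem 10

### S-5.1 Proof of part (a)

Condition (N) holds with the point mass at $\theta^*$. By Theorems 4, 8 and 9, it remains to prove admissibility.

For $\delta\in(0,1)$, let $\bar\pi_n$ be $\pi_n$ conditioned on $\{\|\gamma-\gamma^*\|<\delta,\ |\sigma-1|<\delta\}$. Jensen's inequality gives
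$$n^{-1}\log\pi_nL_n\ge o(1)+\int n^{-1}\log L_n\,d\bar\pi_n.$$

Let $\gamma^\circ$ be $\gamma-\gamma^*$ with its zeroth coordinate set to zero, and put $Q_n=\delta^{-2}\int\|\Xi\gamma^\circ\|^2d\bar\pi_n$. Since $\|\Xi\gamma^\circ\|^2\sim\|\gamma^\circ\|^2\chi_n^2$, Jensen's inequality also gives $Ee^{Q_n/4}\le2^{n/2}$. So $P(Q_n>2n)\le(2/e)^{n/2}$, and eventually $Q_n\le2n$.

Both $\|\boldsymbol\xi_0\|^2/n$ and $\|\mathbf x-\Xi\gamma^*\|^2/n$ tend to one. By Minkowski's inequality,
$$\limsup\int n^{-1}\|\mathbf x-\Xi\gamma\|^2\,d\bar\pi_n\le(1+3\delta)^2.$$
Hence, almost surely,
$$\liminf n^{-1}\log\pi_nL_n\ge-\log(1+\delta)+\frac12-\frac{(1+3\delta)^2}{2(1-\delta)^2}.$$
Let $\delta\downarrow0$. ∎

### S-5.2 Proof of part (b)

Here $\mathcal E=0$. Suppose first that $\inf_i\Delta_i>0$. By (S.3), $J(\theta)\ge J_*$ on $\Theta^{tc}$ for some $J_*>0$.

**Construction.** Choose a nonincreasing sequence $\delta_l\to0$ in $(0,1]$ with
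$$\sum_lq(\delta_l)=\infty,\qquad \epsilon_l:=(C+3)\delta_l<J_*.$$
This is achieved by repeating each value sufficiently often. Choose also a dense sequence $\vartheta_l$ in $\Theta$ with $J(\vartheta_l)>\epsilon_l$. To do so, list a countable dense subset of $\Theta\setminus\{\theta^*\}$, starting at a point with $J\ge J_*$, and repeat each point until the next one is allowed.

We define weights $\lambda_l$, times $n_l$ and measures $\mu_l$ inductively, starting with $\lambda_1=1/4$. Let $S_l$ consist of $\vartheta_1,\dots,\vartheta_l$ and the atoms of $\mu_1,\dots,\mu_{l-1}$. This set is finite, and $J(\theta)>\epsilon_l$ on it.

Apply Lemma S-4 with $\epsilon=\delta_l$. We can choose $n_l>n_{l-1}$ and a probability measure $\mu_l$ on at most $e^{Cn_l}$ points of $A_{n_l}$ such that
$$e^{-n_l\delta_l}\le\min\{\delta_l,\ \lambda_lq(\delta_l)\}$$
and, with probability at least $1-2^{-l}$,
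$$\mu_lL_{n_l}\ge e^{-n_l\delta_l},\qquad \max_{\theta\in S_l}L_{n_l}(\theta)\le e^{-n_l\epsilon_l}.\tag{S.10}$$

Then choose $0<\lambda_{l+1}\le\lambda_l/2$ so small that every measure $\nu$ of mass at most $4\lambda_{l+1}$ satisfies
$$P(\nu L_{n_l}>e^{-n_l\epsilon_l})\le2^{-l}.\tag{S.11}$$
This is possible because $\nu L_n=(p/g_n)\,\nu R_n$ and $E\nu R_n\le\nu(\Theta)$.

Finally, apply Lemma S-2 to each $\mu_l$, with its atoms as cells and $\delta=\delta_l$. Do so independently over $l$ and of the data, and set
$$\pi\propto\sum_l\lambda_l\{\tilde\mu_l+\mathrm{Dirac}(\vartheta_l)\}.$$
This prior is discrete and has full support. Before normalization its mass is at most one.

**Failure of the procedure.** Apply the Borel–Cantelli lemma to (S.10) and (S.11). Almost surely, for all large $l$, (S.10) holds and the terms other than $\lambda_l\tilde\mu_l$ contribute at most $2e^{-n_l\epsilon_l}$ to the integrated likelihood at time $n_l$.

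Given the data, the events (S.1) for $\tilde\mu_l$ and $L_{n_l}$ are independent, with probabilities at least $q(\delta_l)$. So infinitely many of them occur. For large such $l$, one atom in $A_{n_l}$ contributes at least
$$\lambda_lq(\delta_l)e^{-(C+1)n_l\delta_l}\ge e^{-(C+2)n_l\delta_l}\ge\delta_l^{-1}e^{-n_l\epsilon_l}.$$
The other atoms of $\tilde\mu_l$ contribute at most $\delta_l$ times as much. The posterior probability of this atom is therefore at least $1/(1+3\delta_l)$.

By Fubini's theorem we may fix the weights so that this happens infinitely often, $P$-almost surely. Lemma S-1 then gives a wrong decision at all large such times, for every choice of groups.

**The case $\inf_i\Delta_i=0$.** Use the same induction, with any dense sequence $\vartheta_l$ in $\Theta\setminus\{\theta^*\}$. At step $l$, choose $\delta_l\le1/l$ so small that $J(\theta)>\epsilon_l$ on $S_l$. By (S.3), we may take $\mu_l$ to be the point mass at some $\theta\in\Theta^{tc}$ with $0<J(\theta)<\delta_l$. Then (S.1) holds for every $l$, and the rest of the argument is unchanged. ∎

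## S-6 Proofs of Corollaries 11–13

**Proof of Corollary 11.** The Cauchy–Schwarz inequality and (B3) give $|\rho^*|<1$, so all margins are positive. Since $\psi_j^*\to0$, we have $\Delta_i\to b/\sigma^*$. Hence $c(0)=-\infty$ and $c(a)\le0$ for $a<b/\sigma^*$, while
$$c(a)=\limsup n^{-1}\log m_n\qquad\text{for }a\ge b/\sigma^*.$$
Thus (6.2) is the stated inequality, and Theorem 10 applies. ∎

**Proof of Corollary 12.** (a) When $\log m_n=o(n)$, the constraint in (6.1) forces $(\kappa,v)=(0,1)$ and $a\ge\inf_{i\in\mathcal I}\Delta_i$. So
$$\mathcal E(\mathcal I)=\tfrac12\log\Big(1+\inf_{i\in\mathcal I}\Delta_i^2\Big).$$
Each $W_i$ lies in the closure of its interior, $J(\cdot)$ is continuous, and $\pi$ has full support. Therefore (E) holds and $J(W_i)$ equals the infimum in (S.3). Apply Theorem 8(b), using (S.9) and Theorem 9.

(b) Let $\mu_n^{(k)}$, $n\in\mathcal S_k$, be given by Lemma S-4 with $\epsilon=1/k$. Take
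$$\pi\propto\mathrm{Dirac}(\theta^*)+\sum_k\sum_{n\in\mathcal S_k}2^{-k}n^{-2}\mu_n^{(k)}.$$
By consistency, eventually $mFDR_{\mathbf X_n}=\Pi_n(A_n)$. Lemma S-4 and (S.9) give the lower bound, and Theorem 10(a) gives the upper bound. ∎

**Proof of Corollary 13.** We have $\log R_n=\log L_n+\log(g_n/p)$. By the theorem quoted in Lemma S-3 and the ergodic theorem, $n^{-1}\log(g_n/p)$ tends almost surely to a finite constant $-h^*$. Its expectation has the same limit. Thus (S1)–(S4) hold with $h(\theta)=h^*+J(\theta)$.

The atoms are dense, so $h(\Theta)=h^*$. By (S.3),
$$J\ge\tfrac12\log\big(1+\inf_i\Delta_i^2\big)>0.$$

Let $\mathcal G_n$ be finite sets increasing to the set of all atoms, with $\pi(\mathcal G_n^c)\le e^{-n^2}$. Then (S5) holds for every $\varsigma$, and (S7) holds.

For (S6), fix $\delta>0$. By (S.9) there is an almost surely finite $t_0$ such that
$$t^{-1}\log\int R_t\,d\pi\le-h^*+\delta/2\qquad(t\ge t_0).$$
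For large $n$, the limit in $t$ of $t^{-1}\log\int_{\mathcal G_n}R_t\,d\pi$ is $-h(\mathcal G_n)\ge-h^*-\delta/2$. Together these give (S6). Inconsistency is Theorem 10(b). ∎
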